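\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PI}{\widehat{\mathrm{PI}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Tl}{\Theta_{\rm lin}}
\newcommand{\Tc}{\Theta_{\rm conv}}

\title{\bf One-Shot Aggregation of Prediction Intervals\\ at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
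\maketitle

\begin{abstract}
We study how to combine $K$ candidate prediction intervals into the shortest interval with marginal coverage $1-\alpha$. The sample version of this problem is non-convex. Fan, Ge and Mukherjee (2023) therefore fit a band that covers every observation and then shrink it, and they ask whether shape and coverage can be learned in one shot. We show that they can when the conditional law of the response has monotone tails, for instance when it is unimodal about a known center. An explicit algorithm makes one pass over $n$ observations at cost $O(K^2)$ each. Its interval has finite-sample coverage at least $1-\alpha$, and its expected length exceeds that of the best bounded linear aggregate by $\widetilde O(\sqrt{K/(\alpha n)})$. The candidates may all be misspecified, and no smoothness, density bound or design condition is needed. The rate is minimax optimal in $K$, $n$ and $\alpha$ up to a logarithmic factor. The method extends to convex aggregation, an unknown center and time series. Without the shape condition, no polynomial-time method attains any polynomial rate, assuming that learning with errors is hard.
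\end{abstract}

\section{Introduction}

A prediction interval is useful when it is both reliable and short. A forecaster often has several at hand, from quantile regression, conformal prediction or a variance model, and no reason to think that any of them is correctly specified. Fan, Ge and Mukherjee \cite{FGM} proposed to form a weighted combination $I_\beta$ of such candidates, with the goal of solving
\begin{equation}\label{eq:goal}
\min_\beta\ \E|I_\beta(X)|\qquad\text{subject to}\qquad \P\{Y\in I_\beta(X)\}\ge1-\alpha ,
\end{equation}
where $|\cdot|$ denotes length. Replacing the probability by an empirical frequency gives a non-convex problem. Their method UTOPIA, which builds on \cite{Liang}, avoids it by working in two shots. It finds the narrowest combination that covers all observations, and then shrinks it by a common factor.

The width guarantees of \cite{FGM} concern the first shot. The final interval can be longer than the solution of \eqref{eq:goal} by an arbitrary factor, even with infinite data (Remark~\ref{rem:gap}). The first open problem listed in \cite{FGM} is to learn shape and coverage together. We pose it as follows.
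\begin{center}
\emph{Can a fast algorithm solve \eqref{eq:goal} itself, with finite-sample coverage,\\ as accurately as any statistical procedure can?}
\end{center}
The answer is yes, up to a logarithmic factor, if the conditional law of $Y$ has monotone tails. For arbitrary laws it is no, under a standard cryptographic assumption.

For point prediction, optimal rates of aggregation are classical \cite{JN,Tsybakov}. For intervals, one can efficiently select the best of finitely many candidates \cite{YK}. For larger classes, size and coverage bounds are known for a global optimizer of a non-convex empirical problem \cite{SN,Chen,Bai,LH}, but they do not cover the output of the gradient methods used in practice. Kiyani, Pappas and Hassani \cite{KPH} study a Lagrangian form of \eqref{eq:goal} and prove length optimality at the population level. Bach \cite{Bach} gives a convex loss for set prediction, calibrated against the optimum over all measurable rules. Efficient algorithms with length guarantees also exist without covariates, or given an accurate estimate of the conditional law \cite{Gao,Srinivas}. To our knowledge, no polynomial-time method was known to match the best linear aggregate of misspecified candidates at the minimax rate.

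Monotone tails make the population problem \eqref{eq:goal} convex. This is elementary, and observations of this kind are standard in chance-constrained programming \cite{Prekopa}. The difficulty is that each observation still contributes a step function, while the gradient of the coverage involves an unknown conditional density. The usual analysis of smoothing with one bandwidth $s$ gives an error of order $s+\sqrt{K/(ns)}$, hence $(K/n)^{1/3}$. We reach $\sqrt{K/n}$ by learning a bandwidth that depends on $x$, together with the weights.

The closest algorithms are the online Newton step \cite{HAK} and its versions for bandit convex optimization \cite{LG,Fokkema,BJLR}. From the latter we take the idea of updating a matrix with curvature estimates that may be negative. Those methods treat a more general problem, and the regret $K^{3/2}\sqrt n$ of \cite{BJLR} is larger than ours by a factor $K$. Our coverage control adapts the multiplier updates of \cite{MJY,GC}. In summary, we obtain:
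\begin{enumerate}
\item A one-pass algorithm for linear aggregation with coverage at least $1-\alpha$ and excess length $\widetilde O(\sqrt{K/(\alpha n)})$, and a variant for convex aggregation with excess length $O((\log K/(\alpha n))^{1/3})$ (Theorem~\ref{thm:main}).
\item The same linear rate when the center must be aggregated too (Theorem~\ref{thm:center}).
\item Minimax lower bounds that match up to logarithmic factors, in the convex case for $K\ge4n$ (Theorem~\ref{thm:lower}).
\item A computational lower bound when the shape condition is dropped (Theorem~\ref{thm:hard}).
\item Guarantees under serial dependence, another question raised in \cite{FGM}. The cost of dependence is additive and does not grow with $K$ (Corollary~\ref{cor:ts}).
\end{enumerate}

Section~\ref{sec:method} describes the method and Section~\ref{sec:theory} states its properties. Section~\ref{sec:app} gives applications. All proofs are in the Appendix.

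\section{The One-Shot Method}\label{sec:method}

Let $X\in\mathcal X$, $Y\in\R$ and $\alpha\in(0,1/2]$. We are given a \emph{core} $[c_-(x),c_+(x)]$, which may be a single point $m_0(x)$, and a dictionary $\phi(x)=(f_1(x),\dots,f_K(x))^\top$. Both are fixed, or trained on separate data. For $h_-,h_+\ge0$ write
\[
I(x;h_-,h_+)=[\,c_-(x)-h_-,\ c_+(x)+h_+\,].
\]
This interval misses $Y$ exactly when one of the two disjoint events $R^->h_-$ and $R^+>h_+$ occurs, where $R^-=c_-(X)-Y$ and $R^+=Y-c_+(X)$.

An aggregate is $I_\beta(x)=I(x;\beta_-^\top\phi(x),\beta_+^\top\phi(x))$ with $\beta_-,\beta_+$ in a set $\Theta$. Let $\OPT_\alpha(\Theta)$ be the value of \eqref{eq:goal} over these aggregates. As in \cite{FGM}, the competing functions are bounded, and we choose units in which the bound is one. For a general bound $B$, all remainders below are multiplied by $B$. For linear aggregation we assume $f_1\equiv1$ and $|f_j|\le1$, fix $D\ge1$, and take
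\[
\Tl=\{\beta\in\R^K:\ \|\beta\|_\infty\le D,\ \ 0\le\beta^\top\phi(x)\le1\text{ for all }x\}.
\]
The algorithm never needs to test membership in $\Tl$, and $D$ enters the rate only through a logarithm.

The method has two parts, which run together in a single pass.

\medskip\noindent{\bf Part 1 [Shape].} Each endpoint has its own learner. It chooses an extension $h$ and is charged $\gamma h+\mu\one\{R>h\}$. Here $R$ is $R^-$ or $R^+$, the price of length is $\gamma=\alpha/4$, and the price $\mu\in[0,1]$ of a miss is supplied by Part 2.

The learner keeps a vector $b$ and a positive definite matrix $\Sigma$. At a point $x$, with $\phi=\phi(x)$, they give a tentative extension and a bandwidth,
\[
t=b^\top\phi,\qquad s=\phi^\top\Sigma\phi .
\]
To \emph{move to} $(t',s')$, where $s'>0$, means to perform the rank-one update
\begin{equation}\label{eq:move}
b\leftarrow b+\frac{t'-t}{s}\,\Sigma\phi,\qquad
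\Sigma\leftarrow\Sigma+\frac{s'-s}{s^2}\,\Sigma\phi\phi^\top\Sigma ,
\end{equation}
after which $(t,s)$ equals $(t',s')$.

\begin{algo}[Endpoint learner]\label{alg:end}
Fix $\eta\in(0,1/2]$ and start from $b=0$, $\Sigma=D^2I_K$. In each round, given $x$:
\begin{enumerate}
\item Move to $(\min\{1,\max\{0,t\}\},\ s)$.
\item If $s>t$, move to $\big(\frac{t+s}{1+2s},\ \frac{s}{1+2s}\big)$.
\item Output $h(x)=t+6\eta$.
\item Receive $R$ and $\mu$. Put $\xi=\one\{h-s<R\le h\}$, $\zeta=\one\{h<R\le h+s\}$ and
\[
\rho=\eta\mu(\xi-\zeta),\qquad g=\eta\{\mu(\xi+\zeta)-2\gamma s\}.
\]
Move to $\big(t+\frac{g}{1+\rho},\ \frac{s}{1+\rho}\big)$.
\end{enumerate}
\end{algo}

An observation just inside the endpoint shrinks the bandwidth, and one just outside enlarges it. To first order, the bandwidth therefore decreases only where the density drops across the window, which is where smoothing causes bias. Line 2 keeps the window outside the core, in the manner of a shallow cut in the ellipsoid method \cite{GLS}. The shift $6\eta$ gains coverage in proportion to the local density, and this gain pays for the variance of the update.

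\medskip\noindent{\bf Part 2 [Coverage].} A multiplier $\lambda$ rises after a miss and falls otherwise. When it is large, the interval is blended with the wide interval $I(x;1,1)$.

\begin{algo}[One-shot aggregation]\label{alg:main}
Fix $\tau\in(0,1/4]$, set $\lambda_1=3$, and start two endpoint learners. For $i=1,\dots,n$:
\begin{enumerate}
\item Put $\pi_i=\min\{1,(\lambda_i-1)_+\}$ and $\mu_i=\lambda_i(1-\pi_i)\in[0,1]$.
\item Let $h_i^\pm(x)$ be the outputs that the learners would now give at $x$, and set
\[
\hat I_i(x)=I\big(x;\ (1-\pi_i)h_i^-(x)+\pi_i,\ (1-\pi_i)h_i^+(x)+\pi_i\big).
\]
\item Run one round of each learner on $(X_i,R_i^\pm,\mu_i)$. With $\err_i=\one\{Y_i\notin\hat I_i(X_i)\}$, set $\lambda_{i+1}=\{\lambda_i+\tau(\err_i-\alpha)\}_+$.
\end{enumerate}
Return the interval $\PI(x)$ whose endpoints are the averages of those of $\hat I_1(x),\dots,\hat I_n(x)$.
\end{algo}

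Training takes $O(nK^2)$ arithmetic operations, with no optimization solver and no calibration sample. From the stored rank-one updates, $\PI(x)$ is evaluated in $O(nK)$ operations.

\begin{remark}[The loss from two shots]\label{rem:gap}
Let $\alpha<1/2$, $\epsilon\le2\alpha$ and $m_0=0$. Let $X$ be uniform on $\{1,2\}$, and allow any half-width at each point. Given $X=1$, let $Y$ be uniform on $[-\epsilon,\epsilon]$. Given $X=2$, let $Y$ be uniform on $[-1,1]$ with probability $\epsilon$ and zero otherwise. The narrowest band with full coverage has half-widths $(\epsilon,1)$. Misses at $X=1$ force any valid shrinkage factor to be at least $1-2\alpha$, so the shrunken band has mean length at least $1-2\alpha$. The half-widths $(\epsilon,0)$ are also valid and give mean length $\epsilon$.
\end{remark}

\subsection{Example 1: Aggregation of prediction bands}

Given bands $m_0\pm f_j$, take the core $\{m_0(x)\}$ and scale each $f_j\ge0$ to have supremum one. With $D=1$, the set $\Tl$ contains every nonnegative combination that is bounded by one.

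Given asymmetric intervals $[\ell_j,u_j]$ that all contain the conditional mode, take their intersection as the core, and put $c_--\ell_j$ and $u_j-c_+$ in the dictionary. The aggregates then include $[\sum_jv_j\ell_j,\sum_jw_ju_j]$ for all probability vectors $v,w$. In both cases, weights that vary with $x$ are obtained by multiplying the candidates by basis functions.

\subsection{Example 2: Convex aggregation of many candidates}\label{sec:conv}

Suppose that $0\le f_j\le1$, and let $\Tc$ be the probability simplex. The constant function need not be a candidate here, and $K$ may far exceed $n$. We replace Algorithm~\ref{alg:end} by exponential weights with a fixed bandwidth $\eta\in(0,1]$. Start from uniform weights $b$. In each round output $h=b^\top\phi(x)+2\eta$, compute
\[
g=\frac\mu\eta\one\{h-\eta<R\le h\}-\gamma ,
\]
multiply each $b_j$ by $\exp\{\eta^2gf_j(x)\}$, and normalize. Training takes $O(nK)$ operations.

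\section{Statistical Properties}\label{sec:theory}

\subsection{Preliminaries}

Let $\cG_i$ be generated by the first $i$ observations. We state the assumptions so that they also apply to dependent data. For i.i.d.\ data, the conditioning on $\cG_{i-1}$ can be dropped.

\begin{assumption}[Monotone tails]\label{as:tails}
Almost surely, both functions $F_i^\pm(r)=\P(R_i^\pm\le r\mid\cG_{i-1},X_i)$ are concave on $[0,\infty)$.
\end{assumption}

\begin{assumption}[Scale]\label{as:scale}
Almost surely, $\P\{Y_i\notin I(X_i;1,1)\mid\cG_{i-1}\}\le\alpha/2$.
\end{assumption}

Assumption~\ref{as:tails} says that the conditional density does not increase as one moves away from the core. It holds if the conditional law is unimodal with a mode in the core. Inside the core the law is arbitrary. Outside it the density may be skewed, discontinuous, unbounded or heavy-tailed, and its shape may vary arbitrarily with $x$. For i.i.d.\ data, Assumption~\ref{as:scale} only asks that the unit of length be at least the marginal $(1-\alpha/2)$-quantile of the distance from $Y$ to the core.

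In the i.i.d.\ results, $(X,Y)$ is a new observation. Probabilities and expectations are over both it and the sample.

\subsection{Analysis when the core is known}

Throughout, let $\Gamma=K\log(1+3nD^2)$.

\begin{theorem}\label{thm:main}
Let the data be i.i.d.\ and satisfy Assumptions~\ref{as:tails} and~\ref{as:scale}. Run Algorithm~\ref{alg:main} with $\tau=(\alpha n)^{-1/2}$. In both cases below, $\P\{Y\in\PI(X)\}\ge1-\alpha$.
\begin{enumerate}
\item[(i)] If $\alpha n\ge16\Gamma$, then with Algorithm~\ref{alg:end} and $\eta=\sqrt{\Gamma/(\alpha n)}$,
\[
\E|\PI(X)|\le\OPT_\alpha(\Tl)+44\sqrt{\frac{K\log(1+3nD^2)}{\alpha n}} .
\]
\item[(ii)] If $K\ge3$ and $\alpha n\ge16\log K$, then with the learner of Section~\ref{sec:conv} and $\eta=\{\log K/(\alpha n)\}^{1/3}$,
\[
\E|\PI(X)|\le\OPT_\alpha(\Tc)+34\Big(\frac{\log K}{\alpha n}\Big)^{1/3}.
\]
\end{enumerate}
\end{theorem}

The leading constant is one, and the oracle is held to the same level $\alpha$ as the algorithm. For smaller $n$, the interval $I(x;1,1)$ already satisfies these bounds.

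The theorem rests on two propositions, neither of which needs independence. Consider one endpoint, drop the sign $\pm$, and write $h_i=h_i(X_i)$ and $t_i^*=\beta^\top\phi(X_i)$. We say that the learner has \emph{regret at most} $\Reg_n$ over $\Theta$ if
\begin{equation}\label{eq:reg}
\sum_{i=1}^n\E\big[\gamma(h_i-t_i^*)+\mu_i\{F_i(t_i^*)-F_i(h_i)\}\big]\le\Reg_n\qquad\text{for all }\beta\in\Theta .
\end{equation}

\begin{proposition}\label{prop:reg}
Let Assumption~\ref{as:tails} hold, and let each $\mu_i\in[0,1]$ be $\cG_{i-1}$-measurable.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg:end} has regret at most $5\Gamma/(4\eta)+7\eta\gamma n$ over $\Tl$.
\item[(ii)] The learner of Section~\ref{sec:conv} has regret at most $\eta^{-2}\log K+3\eta\gamma n$ over $\Tc$.
\end{enumerate}
\end{proposition}

Part (i) is the main step. Its proof shows that the drop in density across the window plays two roles. It bounds the smoothing bias, and it drives the decrease of $\log\det\Sigma$. The expected total decrease is at most $\Gamma$, so the bias cannot accumulate.

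\begin{proposition}\label{prop:master}
Under Assumption~\ref{as:scale}, Algorithm~\ref{alg:main} satisfies $\sum_{i=1}^n\E\,\err_i\le\alpha n$ for every $n$.

Suppose also that Assumption~\ref{as:tails} holds and that both learners have regret at most $\Reg_n$ over $\Theta$. Let $I_\beta$ be an aggregate whose miss indicators $\err_i^*$ satisfy $\E\,\err_i^*\le\alpha$ for all $i$, and let
\[
T\ \ge\ \max_{j\le n}\ \E\Big|\E\Big[\sum_{i=j}^n(\err_i^*-\E\,\err_i^*)\,\Big|\,\cG_{j-1}\Big]\Big| .
\]
Then
\begin{equation}\label{eq:master}
\frac1n\sum_{i=1}^n\E\big[|\hat I_i(X_i)|-|I_\beta(X_i)|\big]\le\frac{8\Reg_n}{\alpha n}+\frac{18}{\tau\alpha n}+2\tau+\frac{8\tau T}{\alpha}.
\end{equation}
\end{proposition}

\begin{remark}[Coverage when the shape condition fails]
For i.i.d.\ data one may report $\hat I_J$, with $J$ uniform on $\{1,\dots,n\}$, in place of $\PI$. It has the same expected length. By Proposition~\ref{prop:master}, its coverage is at least $1-\alpha$ under Assumption~\ref{as:scale} alone.
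\end{remark}

\subsection{Analysis when $m_0$ is unknown}

We now take the model of \cite{FGM}, in which $Y$ is bounded and symmetric about $m_0(X)=\E[Y\mid X]$, and add unimodality. Suppose that $m_0$ lies in the span of candidates $z(x)=(m_1(x),\dots,m_L(x))^\top$. On a separate pilot sample $(X_i',Y_i')_{i\le n}$, compute $V=\sum_iz(X_i')z(X_i')^\top$ and
\[
\hat m(x)=z(x)^\top V^+\sum_iz(X_i')Y_i',\qquad v(x)=z(x)^\top V^+z(x).
\]
Here $V^+$ is the pseudo-inverse, and we set $v(x)=\infty$ if $z(x)$ is outside the range of $V$. Let $c_\pm(x)$ be $\hat m(x)\pm\sqrt{v(x)\log(2n)}$, clipped to $[-1/2,1/2]$.

\begin{theorem}\label{thm:center}
Let the data be i.i.d.\ with $|Y|\le1/2$. Suppose that $Y$ given $X$ is symmetric and unimodal about $m_0(X)$, with $m_0\in\mathrm{span}\{m_1,\dots,m_L\}$, and that $\alpha n\ge16\Gamma$. Run the method of Theorem~\ref{thm:main}(i) with the core above. Then $\P\{Y\in\PI(X)\}\ge1-\alpha-n^{-2}$. Moreover, for every function $m$ and every $\beta\in\Tl$ such that $m\pm\beta^\top\phi$ has coverage at least $1-\alpha$,
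\[
\E|\PI(X)|\le2\E[\beta^\top\phi(X)]+44\sqrt{\frac{\Gamma}{\alpha n}}+3\sqrt{\frac{L\log(2n)}{n}}+\frac6n .
\]
\end{theorem}

\subsection{Statistical and computational lower bounds}

Unlimited computation cannot improve the rate for linear aggregation, or the rate for convex aggregation with many candidates, by more than a logarithmic factor.

\begin{theorem}\label{thm:lower}
Let $\alpha\le1/8$ and let the core be $\{0\}$. In each case below there are a dictionary of size $K$ and a finite family of laws, with $|Y|\le1$ and $Y$ given $X$ symmetric and unimodal about zero, with the following property. Let $\hat S$ be any prediction set built from $n$ i.i.d.\ observations, possibly randomized, that has coverage at least $1-\alpha$ throughout the family. Then for some law in the family and an absolute constant $c>0$:
\begin{enumerate}
\item[(i)] if $K\ge2$, then $\E|\hat S(X)|-\OPT_\alpha(\Tl)\ge c\min\{1,K/(\alpha n)\}^{1/2}$;
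\item[(ii)] if $K\ge4n$, then $\E|\hat S(X)|-\OPT_\alpha(\Tc)\ge c\min\{1,\log K/(\alpha n\log(4n))\}^{1/3}$.
\end{enumerate}
\end{theorem}

The next result uses decisional learning with errors (LWE) \cite{Regev} with a binary secret.

\begin{assumption}[LWE]\label{as:lwe}
There are a modulus $32\le Q\le\mathrm{poly}(d)$ and an error law on the integers in $[-Q/8,Q/8]$ with the following property. Draw $\theta$ uniformly from $\{0,1\}^d$. No polynomial-time algorithm distinguishes, with inverse-polynomial advantage, polynomially many samples $(a,\ a^\top\theta+e\bmod Q)$ from uniform elements of $\mathbb Z_Q^d\times\mathbb Z_Q$. In each sample, $a$ is uniform on $\mathbb Z_Q^d$ and $e$ is an independent error.
\end{assumption}

This follows from the hardness of standard LWE with polynomial modulus and suitable Gaussian errors \cite{BLPRS}, after truncating a negligible tail.

\begin{theorem}\label{thm:hard}
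Fix $\alpha\in(0,1/2]$, the core $\{0\}$ and $D=1$. Under Assumption~\ref{as:lwe}, no procedure with $\mathrm{poly}(K)$ observations and running time returns an interval with coverage at least $1-\alpha$ and expected length at most $\OPT_\alpha(\Tl)+1/(32K)$ for every dictionary and every law such that $|Y|\le1$ and $Y$ given $X$ is symmetric about zero.
\end{theorem}

Thus symmetry and boundedness alone do not allow an efficient method with excess length $\mathrm{poly}(K)\,n^{-c}$, for any $c>0$.

\section{Applications}\label{sec:app}

\subsection{Squared widths and prediction regions}

Let $S(x,y)\ge0$ be a score. Apply the method of Theorem~\ref{thm:main}(i) to the response $S(X,Y)$ with core $\{0\}$, and let $\hat f(x)$ be the upper endpoint of the result.

\begin{corollary}\label{cor:score}
Let the data be i.i.d., with $\alpha n\ge16\Gamma$ and $\P\{S(X,Y)>1\}\le\alpha/2$. Suppose that the distribution function of $S(X,Y)$ given $X$ is concave on $[0,\infty)$. Then $\P\{S(X,Y)\le\hat f(X)\}\ge1-\alpha$, and
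\[
\E\hat f(X)\le\inf\big\{\E[\beta^\top\phi(X)]:\ \beta\in\Tl,\ \P\{S(X,Y)\le\beta^\top\phi(X)\}\ge1-\alpha\big\}+44\sqrt{\frac\Gamma{\alpha n}} .
\]
\end{corollary}

For $S=(y-m_0(x))^2$, the concavity condition holds whenever $Y$ is unimodal about $m_0(X)$. The infimum is then the squared-width problem that \cite{FGM} formulate and replace by their two-shot method.

For $Y\in\R^q$, let $S$ be the volume of the ball about a given center $m(x)$ whose boundary passes through $y$. The conditional density of $S$ is an average of that of $Y$ over a sphere. So the condition holds if the latter is non-increasing along rays from $m(x)$. The corollary then bounds the expected volume, with a remainder that has no further dependence on $q$.

\subsection{Time series}

For dependent data, $\hat I_i(X_i)$ is the forecast issued at time $i$.

\begin{corollary}\label{cor:ts}
Let $(X_i,Y_i)$ be strictly stationary with strong mixing coefficients $\kappa(k)$, and let $T\ge2\sum_{k\ge1}\kappa(k)$ be finite. Suppose that Assumptions~\ref{as:tails} and~\ref{as:scale} hold and $\alpha n\ge16\Gamma$. Use Algorithm~\ref{alg:end} with $\eta=\sqrt{\Gamma/(\alpha n)}$, and let $\tau=\{n(\alpha+T)\}^{-1/2}$. Then $n^{-1}\sum_i\P\{Y_i\in\hat I_i(X_i)\}\ge1-\alpha$ and
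\[
\frac1n\sum_{i=1}^n\E|\hat I_i(X_i)|\le\OPT_\alpha(\Tl)+24\sqrt{\frac\Gamma{\alpha n}}+\frac{26}{\alpha}\sqrt{\frac{\alpha+T}{n}} .
\]
\end{corollary}

\subsection{Arbitrary noise}

Monotone tails can be created by randomization, as in Khintchine's representation of unimodal laws \cite{DJ}. Fix $\alpha'\in(0,\alpha)$. Multiply the distance from each $Y_i$ to the core by an independent uniform variable on $[0,1]$, and run the method of Theorem~\ref{thm:main}(i) at level $\alpha'$. At prediction time, divide both extensions by an independent uniform variable on $[1-\alpha'/\alpha,1]$. This last step combines the rescaling in \cite{XA} with the random threshold used in prize-collecting problems \cite{WS}.

\begin{corollary}\label{cor:free}
Let the data be i.i.d.\ and satisfy Assumption~\ref{as:scale} at level $\alpha'$, with $\alpha'n\ge16\Gamma$. The resulting interval has coverage at least $1-\alpha$ and expected length at most
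\[
\frac{\alpha}{\alpha'}\log\Big(\frac{\alpha}{\alpha-\alpha'}\Big)\Big\{\OPT_{\alpha'}(\Tl)+44\sqrt{\Gamma/(\alpha'n)}\Big\}.
\]
\end{corollary}

For $\alpha'=\alpha/2$, the factor is $2\log2<1.39$.

\section{Conclusion and future research}

Under monotone tails, the shortest valid linear aggregate of prediction intervals can be matched in a single pass, at the minimax rate up to a logarithmic factor. Symmetry alone does not allow this if LWE is hard.

Several questions remain. Our guarantees average over the training sample, and high-probability versions would be useful. The output is an average of clipped aggregates, so it is not described by a single weight vector. We have not determined the best efficient rate for convex aggregation when $K$ is small relative to $n$. The constants are not optimized and we report no experiments, so the practical choice of step sizes is open. Finally, it would be natural to impose coverage on many overlapping groups at once.

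\begin{thebibliography}{99}\small
\bibitem{Bach} F. Bach. A convex loss function for set prediction with optimal trade-offs between size and conditional coverage. arXiv:2512.19142, 2025.
\bibitem{Bai} Y. Bai, S. Mei, H. Wang, Y. Zhou and C. Xiong. Efficient and differentiable conformal prediction with general function classes. \emph{ICLR}, 2022.
\bibitem{BJLR} A. Bakhtiari, K. Jamieson, T. Lattimore and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
\bibitem{BLPRS} Z. Brakerski, A. Langlois, C. Peikert, O. Regev and D. Stehl\'e. Classical hardness of learning with errors. \emph{STOC}, 2013.
\bibitem{Chen} H. Chen, Z. Huang, H. Lam, H. Qian and H. Zhang. Learning prediction intervals for regression: generalization and calibration. \emph{AISTATS}, 2021.
\bibitem{DJ} S. Dharmadhikari and K. Joag-Dev. \emph{Unimodality, Convexity, and Applications}. Academic Press, 1988.
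\bibitem{FGM} J. Fan, J. Ge and D. Mukherjee. UTOPIA: universally trainable optimal prediction intervals aggregation. arXiv:2306.16549, 2023.
\bibitem{Fokkema} H. Fokkema, D. van der Hoeven, T. Lattimore and J. Mayo. Online Newton method for bandit convex optimisation. arXiv:2406.06506, 2024.
\bibitem{Gao} C. Gao, L. Shan, V. Srinivas and A. Vijayaraghavan. Volume optimality in conformal prediction with structured prediction sets. \emph{ICML}, 2025.
\bibitem{GC} I. Gibbs and E. Cand\`es. Adaptive conformal inference under distribution shift. \emph{NeurIPS}, 2021.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{HAK} E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Mach. Learn.}, 69, 2007.
\bibitem{JN} A. Juditsky and A. Nemirovski. Functional aggregation for nonparametric regression. \emph{Ann. Statist.}, 28, 2000.
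\bibitem{KPH} S. Kiyani, G. Pappas and H. Hassani. Length optimization in conformal prediction. \emph{NeurIPS}, 2024.
\bibitem{LG} T. Lattimore and A. Gy\"orgy. A second-order method for stochastic bandit convex optimisation. \emph{COLT}, 2023.
\bibitem{LH} B. Le Bars and P. Humbert. On volume minimization in conformal regression. arXiv:2502.09985, 2025.
\bibitem{Liang} T. Liang. Universal prediction band via semi-definite programming. \emph{J. R. Stat. Soc. B}, 84, 2022.
\bibitem{MJY} M. Mahdavi, R. Jin and T. Yang. Trading regret for efficiency: online convex optimization with long term constraints. \emph{J. Mach. Learn. Res.}, 13, 2012.
\bibitem{Prekopa} A. Pr\'ekopa. \emph{Stochastic Programming}. Kluwer, 1995.
\bibitem{Regev} O. Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM}, 56, 2009.
\bibitem{SN} C. Scott and R. Nowak. Learning minimum volume sets. \emph{J. Mach. Learn. Res.}, 7, 2006.
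\bibitem{Srinivas} V. Srinivas. Online conformal prediction with efficiency guarantees. arXiv:2507.02496, 2025.
\bibitem{Tiegel} S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. \emph{COLT}, 2023.
\bibitem{Tsybakov} A. Tsybakov. Optimal rates of aggregation. \emph{COLT}, 2003.
\bibitem{WS} D. Williamson and D. Shmoys. \emph{The Design of Approximation Algorithms}. Cambridge University Press, 2011.
\bibitem{XA} W. Xie and S. Ahmed. Bicriteria approximation of chance-constrained covering problems. \emph{Oper. Res.}, 68, 2020.
\bibitem{YK} Y. Yang and A. Kuchibhotla. Selection and aggregation of conformal prediction sets. \emph{J. Amer. Statist. Assoc.}, 120, 2025.
\end{thebibliography}

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Proposition~\ref{prop:reg}(i)}

Fix $\beta\in\Tl$ and define the potential
\[
\Psi=\tfrac12(\beta-b)^\top\Sigma^{-1}(\beta-b)+2\log\det\Sigma .
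\]
Within a round, write $t^*=\beta^\top\phi\in[0,1]$ and $\psi(t,s)=(t^*-t)^2/(2s)+2\log s$.

\begin{lemma}\label{lem:move}
A move from $(t,s)$ to $(t',s')$ keeps $\Sigma$ positive definite, adds $(1/s'-1/s)\phi\phi^\top$ to $\Sigma^{-1}$, and changes $\Psi$ by $\psi(t',s')-\psi(t,s)$. Lines 1 and 2 of Algorithm~\ref{alg:end} do not increase $\Psi$, and after them $0<s\le t\le1$.
\end{lemma}

\begin{proof}
Let $(b',\Sigma')$ be the result of \eqref{eq:move}. The matrix $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ has eigenvalues $s'/s,1,\dots,1$. So $\Sigma'$ is positive definite and $\det\Sigma'=(s'/s)\det\Sigma$. The claim about the inverse is the Sherman--Morrison formula.

Write $\beta-b=(t^*-t)\Sigma\phi/s+u$. Then $\phi^\top u=0$, and hence
\[
(\beta-b)^\top\Sigma^{-1}(\beta-b)=(t^*-t)^2/s+u^\top\Sigma^{-1}u .
\]
Since $\Sigma'\phi/s'=\Sigma\phi/s$, the same vector $u$ appears in the decomposition after the move. Also $u^\top\Sigma'^{-1}u=u^\top\Sigma^{-1}u$. This gives the change in $\Psi$.

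Line 1 does not increase $|t^*-t|$. If line 2 applies, then $0\le t<s$, and the new pair satisfies $1/s'=1/s+2$ and $t'/s'=t/s+1$. Using $t^{*2}\le t^*$ and $\log(1+2s)\ge2s/(1+2s)$,
\begin{align*}
\psi(t',s')-\psi(t,s)&=t^{*2}-t^*+\frac{(t+s)^2}{2s(1+2s)}-\frac{t^2}{2s}-2\log(1+2s)\\
&\le\frac{2t+s}{2(1+2s)}-\frac{4s}{1+2s}\le0 .
\end{align*}
In this case $s'\le t'\le1$. If line 2 does not apply, then $s\le t\le1$ already.
\end{proof}

\begin{lemma}\label{lem:secant}
Let $F$ be non-decreasing and concave on $[0,\infty)$. Let $0<s\le t\le1$, $t^*\in[0,1]$, $\delta\ge0$, $h=t+\delta$ and $\Delta=t^*-t$. Put $p=F(h)-F(h-s)$ and $q=F(h+s)-F(h)$. Then
\[
F(t^*)-F(h)\le\frac{p+q}{2s}\Delta-\frac{p-q}{4s}\Delta^2+(p-q)-\frac{\delta(p+q)}{4s}.
\]
\end{lemma}

\begin{proof}
We have $p\ge q\ge0$. Let $r=t^*-h=\Delta-\delta$. The slope of the chord of $F$ between $h$ and $h+r$ is non-increasing in $r$. It equals $p/s$ at $r=-s$ and $q/s$ at $r=s$. Therefore $F(t^*)-F(h)$ is at most $\min\{pr,qr\}/s$ when $|r|\ge s$, and at most $\max\{pr,qr\}/s$ when $|r|\le s$. In the second case, the maximum exceeds the minimum by at most $p-q$. So in both cases
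\[
F(t^*)-F(h)\le\frac{p+q}{2s}\,r-\frac{p-q}{2s}\,|r|+(p-q).
\]
Since $|\Delta|\le1$, we have $|r|\ge|r|/2\ge(\Delta^2-\delta)/2$. Substitute this and use $p-q\le p+q$.
\end{proof}

\noindent{\bf One round.} Condition on $\cG_{i-1}$ and $X_i$, and denote this expectation by $\E_i$. Let $(t,s)$ be the pair after line 2. Use the notation of Lemma~\ref{lem:secant} with $F=F_i$ and $\delta=6\eta$, so that $\E_i\xi=p$ and $\E_i\zeta=q$. Let $\Psi_i$ be the potential at the start of round $i$. By Lemma~\ref{lem:move},
\[
\Psi_{i+1}-\Psi_i\le\frac{\rho\Delta^2}{2s}-\frac{g\Delta}{s}+\frac{g^2}{2s(1+\rho)}-2\log(1+\rho).
\]
Since $|\rho|\le1/2$, we have $2(1+\rho)\ge1$ and $\log(1+\rho)\ge\rho-\rho^2$. Since $\xi+\zeta\in\{0,1\}$, $\mu\le1$ and $s\le1$,
\[
g^2\le\eta^2\{\mu(\xi+\zeta)+4\gamma^2s^2\},\qquad\rho^2\le\eta^2\mu(\xi+\zeta)/s .
\]
Taking expectations gives
\[
\E_i\Psi_{i+1}-\Psi_i\le-2\eta\mu\Big[\frac{p+q}{2s}\Delta-\frac{p-q}{4s}\Delta^2+(p-q)-\frac{3\eta(p+q)}{2s}\Big]+2\eta\gamma\Delta+4\eta^2\gamma^2 .
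\]
By Lemma~\ref{lem:secant}, the bracket is at least $F_i(t^*)-F_i(h)$. Also $h-t^*=6\eta-\Delta$ and $2\gamma\le1$. Hence
\begin{equation}\label{eq:round}
\gamma(h-t^*)+\mu\{F_i(t^*)-F_i(h)\}\le\frac{\Psi_i-\E_i\Psi_{i+1}}{2\eta}+7\eta\gamma .
\end{equation}

\noindent{\bf Summation.} Because $1\le\|\phi\|_2^2\le K$, the quantities $b$, $\Sigma$ and $\Sigma^{-1}$ stay bounded for fixed $n$. So all expectations are finite, and it remains to bound $\Psi_1-\E\Psi_{n+1}$.

Line 2, when it applies, adds $2\phi\phi^\top$ to $\Sigma^{-1}$. Line 4 adds $(\rho/s)\phi\phi^\top$. Since $h-s\ge6\eta$, concavity gives
\[
\frac ps\le\frac{F_i(h-s)-F_i(0)}{h-s}\le\frac1{6\eta},
\]
so $\E_i\rho/s\le\eta p/s\le1/6$. Thus the final matrix satisfies $\E\,\mathrm{tr}\,\Sigma^{-1}\le K(D^{-2}+3n)$. The arithmetic--geometric mean inequality and Jensen's inequality give
\[
\E\Psi_{n+1}\ge-2K\log(D^{-2}+3n).
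\]
On the other hand, $\Psi_1\le K/2+2K\log D^2$. Therefore $\Psi_1-\E\Psi_{n+1}\le K/2+2\Gamma\le5\Gamma/2$. Summing \eqref{eq:round} proves the claim. \qed

\subsection{Proof of Proposition~\ref{prop:reg}(ii)}

Let $t_i=b^\top\phi(X_i)$ in round $i$. We have $\eta^2g_if_j(X_i)\le1$, and $e^x\le1+x+x^2$ for $x\le1$. The usual computation for exponential weights gives, for $\beta\in\Tc$,
\[
\eta^2\sum_ig_it_i^*\le\log\sum_j\exp\Big\{\eta^2\sum_ig_if_j(X_i)\Big\}\le\log K+\sum_i(\eta^2g_it_i+\eta^4g_i^2).
\]
Put $p_i=F_i(h_i)-F_i(h_i-\eta)$. Then $\E_ig_i=\mu_ip_i/\eta-\gamma$ and $\eta^2\E_ig_i^2\le\mu_ip_i+\eta^2\gamma^2$. Moreover,
\[
F_i(t_i^*)-F_i(h_i)\le\frac{p_i}\eta(t_i^*-h_i+\eta)=\frac{p_i}\eta(t_i^*-t_i)-p_i .
\]
This follows from concavity if $t_i^*\notin[h_i-\eta,h_i]$. Otherwise the left side is non-positive and the right side is non-negative. So the left side of \eqref{eq:reg} is at most
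\[
\sum_i\E[g_i(t_i^*-t_i)-\mu_ip_i+2\eta\gamma]\le\eta^{-2}\log K+n(\eta^2\gamma^2+2\eta\gamma)\le\eta^{-2}\log K+3\eta\gamma n .
\]
This is the claimed bound. \qed

\subsection{Proof of Proposition~\ref{prop:master}}

\noindent{\bf Coverage.} The update gives $\tau\sum_{i\le n}(\err_i-\alpha)\le\lambda_{n+1}-\lambda_1$. It therefore suffices to show that $\E\lambda_{n+1}\le\lambda_1$. Let $Z_i=(\lambda_i-2-\tau)/\tau$ and $U_i=\max\{1,e^{Z_i}\}$.

If $\lambda_i<2$, then $U_{i+1}=U_i=1$. If $\lambda_i\ge2$, then $\hat I_i=I(\cdot\,;1,1)$ and $Z_{i+1}=Z_i+\err_i-\alpha$. In that case $U_{i+1}\le U_i\exp(\err_i-\alpha)+1-e^{-\alpha}$, and Assumption~\ref{as:scale} gives
\[
\E[\exp(\err_i-\alpha)\mid\cG_{i-1}]\le e^{-\alpha}\{1+(e-1)\alpha/2\}\le e^{-0.14\alpha}\le1-\alpha/8 .
\]
In both cases, $\E[U_{i+1}\mid\cG_{i-1}]\le(1-\alpha/8)U_i+\alpha$. Since $\tau\le1/4$, we have $U_1=e^{Z_1}\ge e^3>8$. By induction, $\E U_{n+1}\le U_1$. Jensen's inequality now gives $\E Z_{n+1}\le Z_1$, as required.

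\medskip\noindent{\bf Length.} Let $W_i$, $W_i^0$ and $W_i^*$ be the lengths at $X_i$ of $\hat I_i$, of the unblended interval $I(\cdot\,;h_i^-,h_i^+)$, and of $I_\beta$. Let $\err_i^0$ be the miss indicator of the unblended interval. Then $W_i\le W_i^0+2\pi_i$, and the two assumptions give
\[
\E[\err_i\mid\cG_{i-1}]\le(1-\pi_i)\E[\err_i^0\mid\cG_{i-1}]+\pi_i\alpha/2 .
\]
Since $\lambda_i\pi_i\ge\pi_i$ and $2\gamma=\alpha/2$, it follows that
\[
\E[\gamma W_i+\lambda_i(\err_i-\alpha)]\le\E[\gamma W_i^0+\mu_i(\err_i^0-\alpha)].
\]
Summing over $i$ and applying \eqref{eq:reg} to both endpoints gives
\begin{equation}\label{eq:three}
\gamma\sum_i\E(W_i-W_i^*)\le2\Reg_n-\sum_i\E[\lambda_i(\err_i-\alpha)]+\sum_i\E[\mu_i(\err_i^*-\alpha)].
\end{equation}

For the middle term, note that $\lambda_{i+1}^2\le\lambda_i^2+2\tau\lambda_i(\err_i-\alpha)+\tau^2(\err_i-\alpha)^2$. The coverage bound gives $\sum_i\E(\err_i-\alpha)^2\le(1-2\alpha)\alpha n+\alpha^2n\le\alpha n$. Therefore
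\[
-\sum_i\E[\lambda_i(\err_i-\alpha)]\le\frac9{2\tau}+\frac{\tau\alpha n}2 .
\]

For the last term, put $d_i=\err_i^*-\E\,\err_i^*\ge\err_i^*-\alpha$. As a function of $\lambda$, the price $\mu$ equals $\lambda$ on $[0,1]$, $\lambda(2-\lambda)$ on $[1,2]$, and zero afterwards. Hence $\mu_1=0$ and $|\mu_j-\mu_{j-1}|\le2\tau$. Since $\mu_j-\mu_{j-1}$ is $\cG_{j-1}$-measurable,
\[
\sum_i\E[\mu_id_i]=\sum_{j=2}^n\E\Big[(\mu_j-\mu_{j-1})\sum_{i=j}^nd_i\Big]\le2\tau Tn .
\]
Dividing \eqref{eq:three} by $\gamma n=\alpha n/4$ proves \eqref{eq:master}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The band $\hat I_i$ depends only on the first $i-1$ observations. Its miss probability and expected length are therefore the same at $(X,Y)$ as at $(X_i,Y_i)$. Given $X$, the miss probability is convex in the two extensions, by Assumption~\ref{as:tails}. Hence
\[
\P\{Y\notin\PI(X)\}\le\frac1n\sum_i\E\,\err_i\le\alpha,\qquad\E|\PI(X)|=\frac1n\sum_i\E|\hat I_i(X_i)| .
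\]
Apply \eqref{eq:master} with $T=0$ to any feasible aggregate. The conditions on $\alpha n$ make $\eta$ and $\tau$ admissible. The terms involving $\tau$ sum to $20(\alpha n)^{-1/2}$, which is at most $20\eta$ in both cases. By Proposition~\ref{prop:reg}, the term $8\Reg_n/(\alpha n)$ equals $10\Gamma/(\eta\alpha n)+14\eta=24\eta$ in case (i). It equals $8\log K/(\eta^2\alpha n)+6\eta=14\eta$ in case (ii). \qed

\subsection{Proof of Theorem~\ref{thm:center}}

If $v(x)<\infty$, then $\hat m(x)-m_0(x)=\sum_iw_i\{Y_i'-m_0(X_i')\}$, where $w_i=z(x)^\top V^+z(X_i')$ and $\sum_iw_i^2=v(x)$. Let $\mathcal B$ be the set of $x$ for which the core misses $m_0(x)$. Hoeffding's inequality, applied conditionally on the covariates, gives $\P(X\in\mathcal B)\le2e^{-2\log(2n)}\le n^{-2}$.

The ratio $v(X)/\{1+v(X)\}$, read as one when $v(X)=\infty$, is the leverage of $z(X)$ among $n+1$ exchangeable vectors. The leverages sum to at most $L$, so $\E\min\{1,v(X)\}\le2L/n$. The core has length at most $2\sqrt{\log(2n)\min\{1,v(X)\}}$. Its expected length is thus at most $3\sqrt{L\log(2n)/n}$.

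Now condition on the pilot sample. Assumption~\ref{as:scale} holds because $I(x;1,1)\supseteq[-1/2,1/2]$, so $\sum_i\E\,\err_i\le\alpha n$. The convexity argument in the proof of Theorem~\ref{thm:main} applies on the event $X\notin\mathcal B$. Averaging over the pilot sample gives miscoverage at most $\alpha+n^{-2}$.

For the length, let $\tilde Y=Y$ if $X\notin\mathcal B$ and $\tilde Y=c_+(X)$ otherwise. Given the pilot sample, $(X,\tilde Y)$ satisfies both assumptions. By symmetry and unimodality, recentering $m\pm\beta^\top\phi$ at $m_0$ does not reduce its coverage. So the aggregate with $\beta_-=\beta_+=\beta$ is feasible for $\tilde Y$. Its length is $2\beta^\top\phi(X)$ plus that of the core. Theorem~\ref{thm:main}(i) then gives the stated bound, without the term $6/n$, for the algorithm run on $(X_i,\tilde Y_i)$. That run agrees with the actual one unless some $X_i\in\mathcal B$, which has probability at most $1/n$. Every output has length at most $1+2(1+6\eta)\le6$, and the claim follows. \qed

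\subsection{Proof of Theorem~\ref{thm:lower}}

We use Assouad's method. Let $d$ be even, $w\in(0,1]$, $u=(1-w)/2$ and
\[
\epsilon=\min\Big\{\frac12,\sqrt{\frac{d}{128\alpha nw}}\Big\},\qquad a=\frac{2\alpha}{u+(1-\epsilon)w}\le4\alpha\le\frac12 .
\]
The laws are indexed by $\sigma\in\{\pm1\}^d$ with $\sigma_{2k}=-\sigma_{2k-1}$. Let $X$ be uniform on $\{1,\dots,d\}$. Given $X=j$, let $Y$ have density
\[
p_j(y)=\frac a2\times\begin{cases}3/2,&0<|y|\le u,\\ 1+\sigma_j\epsilon,&u<|y|\le1-u,\\ 1/2,&1-u<|y|\le1,\end{cases}
\]
with $p_j=0$ elsewhere, and put the remaining mass $1-a(1+\sigma_j\epsilon w)$ at zero. This law is symmetric and unimodal.

Let $I^*(j)$ be centered at zero with half-width $(1+\sigma_jw)/2$. Its miscoverage is $a\{u+(1-\epsilon)w\}/2=\alpha$. It contains the atom, and almost everywhere $p_j>a/2$ on $I^*(j)$ and $p_j<a/2$ off it. Validity of $\hat S$ therefore gives
\[
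0\le\P\{Y\in\hat S\}-\P\{Y\in I^*\}\le\frac a2\,\E(|\hat S|-|I^*|)-\E\int_{\hat S\triangle I^*}\Big|p_X(y)-\frac a2\Big|\,dy .
\]
On $Z=\{u<|y|\le1-u\}$, which has length $2w$, the integrand is $a\epsilon/2$. Thus
\begin{equation}\label{eq:np}
\E(|\hat S|-|I^*|)\ge\epsilon\,\E|(\hat S\triangle I^*)\cap Z| .
\end{equation}

Flipping one pair of signs changes the conditional law at two values of $X$. Since $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)$, the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$ between the two joint laws is at most
\[
\frac2d\Big(2a\epsilon^2w+\frac{2a^2\epsilon^2w^2}{1-a}\Big)\le\frac{32\alpha\epsilon^2w}{d}\le\frac1{4n}.
\]
So the two samples are within total variation distance $1/2$. For $y\in Z$, the event $y\in\hat S(j)\triangle I^*(j)$ is the error event of a test of $\sigma_j$. Averaged over $\sigma$, its probability is at least $1/4$. By \eqref{eq:np}, some $\sigma$ satisfies
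\begin{equation}\label{eq:low}
\E(|\hat S|-|I^*|)\ge\frac{\epsilon w}2\ge\frac1{23}\min\Big\{w,\sqrt{\frac{wd}{\alpha n}}\Big\}.
\end{equation}
It remains to choose dictionaries for which every $I^*$ is an aggregate. We repeat candidates if needed to reach size $K$.

(i) Take $w=1$, $d=2\lfloor K/2\rfloor$, $f_1=1$ and $f_j(x)=\one\{x=j\}$ for $2\le j\le d$. Every function with values in $\{0,1\}$ is a combination with weights in $\{-1,0,1\}$. So \eqref{eq:low} gives the claim.

(ii) Let $r=\lfloor\log K/\log(4n)\rfloor\ge1$ and $M_0=\max\{1,\alpha n/r\}^{2/3}$. Let $M$ be the power of two in $(M_0,2M_0]$, and take $d=Mr$ and $w=M^{-1/2}$. A vector in $\{\pm w\}^M$ is a combination of the rows of an $M\times M$ Hadamard matrix. Its coefficients have $\ell_2$ norm $M^{-1/2}$, hence $\ell_1$ norm at most one. So it lies in the convex hull of the $2M$ signed rows.

Take as candidates all functions $(1+H)/2$, where $H$ is a concatenation of $r$ signed rows. There are $(2M)^r\le(4n)^r\le K$ of them, and their convex hull contains every $(1+w\sigma)/2$. Both terms in the minimum in \eqref{eq:low} are at least $2^{-1/2}\min\{1,r/(\alpha n)\}^{1/3}$, which gives the claim. \qed

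\subsection{Proof of Theorem~\ref{thm:hard}}

As in hardness proofs for halfspaces \cite{Tiegel}, we use that LWE hides a periodic pattern along a linear function. Let $d\ge2$ and $N=4d$. Represent $\mathbb Z_Q$ by $\{0,\dots,Q-1\}$.

From a challenge pair $(a,b)$ we build one observation. Draw $U$ uniformly from $\{1,\dots,8\}$ and $J$ uniformly from $\{0,\dots,N-1\}$. Set $X=(a,U)$ and $R=(b/Q+J)/N$. Let $\tilde Y=\pm R$ with a fair sign, and let $Y=\tilde Y$ with probability $2\alpha$ and $Y=0$ otherwise. The dictionary consists of the constant, the functions $a_j/Q$ for $j\le d$, and $\one\{U\le l\}$ for $1\le l\le7$. Thus $K=d+8$.

\medskip\noindent{\bf A short aggregate.} Suppose that the pairs come from LWE with a secret $\theta\ne0$, so that $b$ is marginally uniform. Let $z=a^\top\theta/Q$, computed over the reals. Then $z\in[0,d)$ and $\E z\le d/2$. Write $z+e/Q=b/Q+\ell$, where $\ell$ is an integer in $[-1,d]$. Consider the half-width
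\[
h(X)=\frac{z+1/8+k}{N},\qquad k=k_0+\one\{U\le l\},
\]
with integers $k_0\ge0$ and $0\le l\le7$. The mean of $k$ can be any non-negative multiple of $1/8$. Choose it so that
\[
N/2-1/4\le N\,\E h\le N/2-1/8 .
\]
Then $0\le k\le2d+1$, so $0\le h\le1$ and the weights of $h$ belong to $\Tl$.

Since $Nh\ge b/Q+\ell+k$, we have $R\le h$ whenever $J\le\ell+k$. Also $0\le\ell+k+1\le N$. Using $|e/Q|\le1/8$ and $\E b/Q\le1/2$,
\[
N\,\P(R\le h)\ge\E(\ell+k+1)\ge\E z-\tfrac18-\tfrac12+\E k+1=N\,\E h+\tfrac14\ge\frac N2 .
\]
So $[-h,h]$ has miscoverage at most $\alpha$, and $\OPT_\alpha(\Tl)\le2\E h\le1-1/(16d)$.

\medskip\noindent{\bf The distinguisher.} Suppose that a procedure as in the theorem exists. Train it on observations built as above, and call its output $\hat S$. From one more challenge pair, build $(X,\tilde Y)$. Build $Y'$ in the same way as $\tilde Y$, but from a fresh uniform $b$ and fresh randomness. Accept with probability $(1+G)/2$, where
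\[
G=\one\{\tilde Y\in\hat S(X)\}-\one\{Y'\in\hat S(X)\}.
\]
If the challenge pairs are uniform, then $\tilde Y$ and $Y'$ have the same law and are independent of $\hat S(X)$. So $\E G=0$.

If they come from LWE with $\theta\ne0$, validity gives $2\alpha\,\P\{\tilde Y\notin\hat S(X)\}\le\alpha$, and the length guarantee gives $\E|\hat S(X)|\le1-1/(32d)$. The variable $Y'$ lives on a grid of mesh $1/(NQ)$, with mass $1/(NQ)$ at zero and at most $1/(2NQ)$ at each other point. Since $\hat S(X)$ is an interval and $Q\ge32$,
\[
\P\{Y'\in\hat S(X)\}\le\frac{\E|\hat S(X)|}2+\frac1{NQ}\le\frac12-\frac1{128d}.
\]
Hence $\E G\ge1/(128d)$. As $\P(\theta=0)=2^{-d}$, this contradicts Assumption~\ref{as:lwe}. \qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:score}]
The response $S(X,Y)$ satisfies both assumptions, with $F^-\equiv1$ on $[0,\infty)$. Apply Theorem~\ref{thm:main}(i) and compare with the aggregates that have $\beta_-=0$. The output contains zero, so $\hat f\le|\PI|$.
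\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ts}]
For an event $A$ determined by $(X_i,Y_i)$, and $j\le i$,
\[
\E|\P(A\mid\cG_{j-1})-\P(A)|=2\sup_{G\in\cG_{j-1}}\{\P(A\cap G)-\P(A)\P(G)\}\le2\kappa(i-j+1).
\]
So $T$ is admissible in Proposition~\ref{prop:master} for every feasible aggregate. The first term of \eqref{eq:master} is $24\eta$. The others sum to at most $18/(\tau\alpha n)+8\tau(\alpha+T)/\alpha$, which is the last term of the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
On either side, given $(X,Y)$, the modified distance exceeds $r\ge0$ with probability $(1-r/R)_+\one\{R>0\}$. This is convex in $r$, so the modified data satisfy Assumption~\ref{as:tails}. An interval that contains the core and $Y$ also contains the modified response. Hence Assumption~\ref{as:scale} is preserved and $\OPT_{\alpha'}(\Tl)$ does not increase. Theorem~\ref{thm:main}(i) therefore applies at level $\alpha'$.

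Let $U$ be uniform on $[1-\alpha'/\alpha,1]$. For fixed $R>0$ and $h\ge0$,
\[
\P(R>h/U)=\P(U>h/R)\le\frac{\alpha}{\alpha'}\,(1-h/R)_+ .
\]
Summing over the two sides and averaging gives miscoverage at most $(\alpha/\alpha')\alpha'=\alpha$. The expected length grows by a factor of at most $\E[1/U]=(\alpha/\alpha')\log\{\alpha/(\alpha-\alpha')\}$.
\end{proof}

\end{document}
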